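# Robust Approximate Simulation for Nonlinear Systems of Bounded Speed: An Exact Threshold and Sharp Worst-Case Error Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust approximate simulation allows one to plan with a simple abstract system while bounding the output error of a disturbed concrete system. We study when such a bound exists, and how large it must be, without assuming linearity or stability. The concrete system is any discrete-time transition system with measured state and bounded output increments in $\mathbb R^m$, $m\ge2$. The interface may be discontinuous. Such a system simulates a single integrator of speed $\nu$ if $\nu$ is below its guaranteed top speed $v^*$, and does not if $\nu>v^*$. Suppose further that it is invariant under translations and rotations, that its disturbances are impacts with dwell time $\tau$, and that its internal state is controllable in fewer than $\tau$ steps. Then the error at speed $v^*-\delta$ is $O(\delta^{-1}+\tau^{-1}\delta^{-2})$, whatever the impacts do to the internal state. If the interface previews the plan for sufficiently many steps of this same order, the bound improves by a factor of order $\sqrt\delta$. A planar walker attains both bounds up to absolute constants, and shows that the order of the preview length cannot be reduced.

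## I. Introduction

### A. Motivation

Kurtz, Wensing and Lin [1] extended the hierarchical control method of Girard and Pappas [2] to concrete systems with disturbances. Their motivation was legged locomotion [3], where impacts act as impulses. Their error bounds concern linear systems with unconstrained inputs, and their example follows a path planned for a single integrator. They left nonlinear systems, hybrid systems and general transition systems as future work.

A legged robot is nonlinear and hybrid, and it has a top speed. This raises three questions. Which abstract systems can it follow? How does the error grow as the planner approaches the robot's limit? How much does it help to know the plan in advance?

We answer these questions for systems with bounded output increments, using scalar games that we call races. In a race the system only tries to advance in one fixed direction.

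1. **Existence.** Races give the exact speed threshold for simulating a single integrator. If no initial state has an unbounded advantage in a race, they also decide simulation between two nonlinear systems, except in boundary cases (Theorem 2).
2. **Precision.** Three numbers obtained from races give dimension-free error bounds, both without preview (Theorem 1) and with finite preview (Theorem 3).
3. **Impacts.** We bound these numbers for systems with Euclidean symmetry whose internal state is controllable within the dwell time. For these systems a slightly faster single integrator also simulates the robot (Theorem 4).
4. **Sharpness.** On a planar walker, no interface improves the orders in speed margin, dwell time or preview length (Theorem 5).

For the systems in item 3, the worst-case errors at speed margin $\delta$ have the following orders. Constants depend on the stride length, the controllability time and the top speed.

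| | No preview | Sufficient preview |
|---|---|---|
| No impacts | $\delta^{-1}$ | $\delta^{-1/2}$ |
| Impacts with dwell time $\tau$ | $\delta^{-1}+\tau^{-1}\delta^{-2}$ | $\delta^{-1/2}+\tau^{-1}\delta^{-3/2}$ |

The preview needed to pass from the first column to the second has the order of the first column.

### B. Related Work

Our simulation game is that of approximate alternating simulation [4]; see [6] for a recent use in continuous time. For nonlinear systems, Niu, Girard and Scarciotti [5] construct simulation functions from invariance equations under a stabilizability assumption. Their conditions are sufficient and yield differentiable certificates, which ours do not. FaSTrack [7] computes a tracking bound for a given pair of models by solving a pursuit-evasion game. Captivity-escape games [8] relate planner performance to a safety margin for given models. We instead seek a threshold and error laws that hold across a whole class of systems.

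Several ideas below are classical. Aiming along the current error is the principle behind Blackwell's approachability theorem [9] and extremal aiming [10], and Theorem 1 is a quantitative block version of that argument. Our speed profile is the effective Hamiltonian of an ergodic game [11]. Its undisturbed counterpart appears in Burago's theorem on periodic metrics [12]. The exponent $2$ in the table corresponds to the homogenization rate $1/3$ of Capuzzo-Dolcetta and Ishii [13]. Cooperman [14] showed that games can homogenize more slowly than control problems. Lemma 2 uses the Pythagorean trade between length and deviation familiar from [15].

The main new result is the preview bound of Theorem 3, together with the dwell-time law and the matching lower bounds. Its proof replaces the round error set of Blackwell's argument by a sum of lenses at dyadic angular scales, which turns with the plan.

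Section II fixes the setting. Section III proves the existence results and upper bounds. Section IV proves the lower bounds, and Section V concludes.

## II. Background

### A. Robust Approximate Simulation

Norms are Euclidean, $m\ge2$, and $p$ always denotes a unit vector in $\mathbb R^m$.

**Definition 1.** A *system* $\Sigma$ has a state set $X$, nonempty input sets $U(x)$, nonempty successor sets $F(x,u)\subseteq X$, and an output $y=g(x)\in\mathbb R^m$. We require a *stride bound* $L>0$:
$$\|g(x')-g(x)\|\le L\qquad\text{for all }x'\in F(x,u).$$
A *controller* chooses $u_t$ from the state history. The *disturbance* then chooses $x_{t+1}\in F(x_t,u_t)$.

Continuous and hybrid systems with bounded output speed take this form after sampling. An input may then be a feedback law for one sampling period. State constraints are imposed by restricting $X$ to a robust controlled invariant set and $U(x)$ to the inputs that preserve it.

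**Definition 2.** Two systems $\Sigma_1,\Sigma_2$ evolve as follows at each step. An input of $\Sigma_2$ is announced, and the *interface* chooses an input of $\Sigma_1$. The disturbance chooses the successor in $\Sigma_1$, and the interface chooses the successor in $\Sigma_2$.

We say that $\Sigma_1$ *robustly approximately simulates* $\Sigma_2$, or briefly *simulates* it, if from each pair of initial states some interface keeps the output error below a finite bound. The bound must hold for all times, abstract inputs and disturbances.

For deterministic $\Sigma_2$ this is the architecture of [1], with the input and disturbance bounds fixed. Interfaces may use memory and need not be continuous.

The main abstract system is the single integrator
$$\mathcal I_\nu:\qquad r_{t+1}=r_t+u_t,\qquad \|u_t\|\le\nu .$$
We call its trajectories *plans*. An interface has *preview* $P\in\{1,2,\dots,\infty\}$ if at time $t$ it knows the plan up to time $t+P$. Definition 2 is the case $P=1$.

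**Definition 3.** The *optimal precision* $\epsilon_P(\nu)$ is the infimum of the $\epsilon$ with the following property. From every initial state, some interface with preview $P$ guarantees $\sup_t\|y_t-r_t\|\le\epsilon$ for all disturbances and all plans with $r_0=y_0$.

### B. Races

Define the race values by $R_0=0$ and
$$R_{N+1}(x,p)=\sup_{u\in U(x)}\ \inf_{x'\in F(x,u)}\big[\langle p,g(x')-g(x)\rangle+R_N(x',p)\big].$$
Call $\langle p,y_N-y_0\rangle$ the *progress*. By backward induction, a controller can guarantee any progress less than $R_N(x,p)$, and the disturbance can hold the progress below any larger number. Induction also shows that $|R_N|\le NL$, that $R_N$ is $NL$-Lipschitz in $p$, and that
$$\inf_{x'}R_N(x',p)\le R_{M+N}(x,p)-R_M(x,p)\le\sup_{x'}R_N(x',p).\tag{1}$$
By (1) and Fekete's lemma, the *top speed*
$$v^*=\lim_{N\to\infty}\frac1N\inf_{x,p}R_N(x,p)$$
exists.

Call $\Sigma$ *uniform* if there is a $B$ with $|R_N(x,p)-R_N(x',p)|\le B$ for all $N,p,x,x'$. Since $\inf_xR_N$ is superadditive and $\sup_xR_N$ is subadditive, a uniform system has an $L$-Lipschitz *speed profile* $H$ with
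$$|R_N(x,p)-NH(p)|\le B.\tag{2}$$

**Definition 4.** A *certificate* is a triple $(v,\bar v,C)$ with $0<v\le\bar v\le C$ such that, for every $N$:

- **(C1)** from every state and for every $p$, some controller guarantees $\langle p,y_N-y_0\rangle\ge Nv-C$;
- **(C2)** every trajectory satisfies $\|y_N-y_0\|\le N\bar v+C$.

Thus $v$ is a speed guaranteed against hostile disturbances, and $\bar v$ bounds the speed with helpful ones. For every $0<v<v^*$, the triple $(v,L,C)$ is a certificate when $C$ is large enough.

Condition (C1) can be checked by a dissipation inequality. It suffices to find functions $W_p:X\to[0,C]$ such that each $x$ has an input for which every successor satisfies $\langle p,g(x')-g(x)\rangle\ge v+W_p(x')-W_p(x)$.

## III. Main Results

Given $v,\bar v,C$ and a speed margin $\delta>0$, write
$$\mu=\bar v-v+\delta,\qquad E=\frac{C\,\bar v\,\mu}{\delta^2}.\tag{3}$$
For the single integrator we take $\delta=v-\nu$, so that $\mu=\bar v-\nu$.

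### A. Robust Approximate Simulation without Preview

Two displacements that are both nearly maximal in one direction must be close to each other.

**Lemma 1.** If $\|a\|,\|w\|\le\ell$, then $\|a-w\|^2\le4\ell\,\big(2\ell-\langle p,a\rangle-\langle p,w\rangle\big)$.

*Proof.* We have $\|a-\ell p\|^2\le2\ell(\ell-\langle p,a\rangle)$, and likewise for $w$. Now use $\|a-w\|^2\le2\|a-\ell p\|^2+2\|w-\ell p\|^2$. ∎

**Theorem 1.** Let $v\le\bar v\le C$ and $0<\delta\le\bar v$, and let $\Sigma_1$ and $\Sigma_2$ both satisfy (C2). Assume that for each $p$ there is a number $h(p)\ge v$ such that, for all $N$ and all initial states,

- a controller of $\Sigma_1$ can guarantee progress at least $Nh(p)-C$;
- the disturbance of $\Sigma_2$ can guarantee progress at most $N(h(p)-\delta)+C$.

Then some interface keeps the output error $e=y_2-y_1$ within
$$\|e_t\|\le\|e_0\|+110\,E\qquad\text{for all }t.$$

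*Proof.* Divide time into blocks of length $N=\lceil3C/\delta\rceil\le4C/\delta$, and put $\ell=N\bar v+C\le5C\bar v/\delta$. At the start of a block, write $e=\|e\|p$. During the block the interface plays both assumed strategies for this $p$.

Let $a$ and $w$ be the displacements of $\Sigma_1$ and $\Sigma_2$ over the block. Then $\|a\|,\|w\|\le\ell$, and
$$G:=\langle p,a-w\rangle\ge N\delta-2C\ge C,\qquad \ell-\langle p,a\rangle\le N(\bar v-v)+2C\le4C\mu/\delta .$$
Lemma 1 gives $\|a-w\|^2\le4\ell(8C\mu/\delta+G)\le36\,\ell G\mu/\delta$. The error at the end of the block therefore satisfies
$$\|e+w-a\|^2\le\|e\|^2-2G\big(\|e\|-18\ell\mu/\delta\big).$$
So its norm has not increased if $\|e\|\ge18\ell\mu/\delta$.

During any block the error stays within $2\ell$ of its starting value. Hence its norm is at most $\max\{\|e_0\|,18\ell\mu/\delta+2\ell\}$ at the starts of blocks. At all times it is at most $\|e_0\|+22\ell\mu/\delta\le\|e_0\|+110E$. ∎

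This settles the existence question, apart from boundary cases.

**Theorem 2.**

(a) For every system and every $\nu\ge0$, we have $\epsilon_1(\nu)<\infty$ if $\nu<v^*$, and $\epsilon_\infty(\nu)=\infty$ if $\nu>v^*$. Every certificate with $v>\nu$ gives
$$\epsilon_1(\nu)\le110\,E=110\,\frac{C\,\bar v\,(\bar v-\nu)}{(v-\nu)^2}.$$

(b) Let $\Sigma_1,\Sigma_2$ be uniform, with profiles $H_1,H_2$. Then $\Sigma_1$ simulates $\Sigma_2$ if $H_1(p)>H_2(p)$ for all $p$, and only if $H_1(p)\ge H_2(p)$ for all $p$.

*Proof.* (a) The bound is Theorem 1 with $\Sigma_2=\mathcal I_\nu$ and $h\equiv v$. A certificate with $v>\nu$ exists whenever $\nu<v^*$. Conversely, following the plan $r_t=y_0+t\nu p$ within $\epsilon$ gives $R_N(x,p)\ge N\nu-\epsilon$. So $\epsilon_\infty(\nu)<\infty$ implies $\nu\le v^*$.

(b) Let $L$ be a common stride bound. By continuity, $H_1-H_2\ge\delta$ for some $\delta\in(0,L]$. By (2), Theorem 1 applies with $h=H_1$, $v=\min H_1$, $\bar v=L$ and large $C$.

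Conversely, let an interface have error bound $\epsilon$. Composing it with a race controller of $\Sigma_2$ gives a controller of $\Sigma_1$ whose guaranteed progress is smaller by at most $2\epsilon$. Divide by $N$ and let $N\to\infty$. ∎

As a consequence, linear models with bounded additive disturbances can serve as abstractions of every uniform system.

**Corollary 1.** Let $\Sigma$ be uniform and $\eta>0$. There are a compact convex set $\mathcal U$ and a number $D>2\eta$ with the following property. The linear system $r^+=r+u+d$, $u\in\mathcal U$, is simulated by $\Sigma$ when its disturbance bound is $\|d\|\le D+\eta$. It simulates $\Sigma$ when the bound is $\|d\|\le D-2\eta$.

*Proof.* Take $D=L+2\eta+L^2/(2\eta)$ and $\mathcal U=\{u:\langle p,u\rangle\le D+H(p)\text{ for all }p\}$. For a unit vector $q$, let $\lambda=D+H(q)-\eta\ge L^2/(2\eta)$. Then
$$\langle p,\lambda q\rangle=\lambda-\tfrac\lambda2\|p-q\|^2\le D+H(q)-L\|p-q\|\le D+H(p),$$
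so $\lambda q\in\mathcal U$. The support function of $\mathcal U$ thus lies between $D+H-\eta$ and $D+H$.

The linear system is uniform, and its profile is this support function minus the disturbance bound. Apply Theorem 2(b). ∎

### B. Robust Approximate Simulation with Preview

Fix a certificate and a speed $0\le\nu<v$. Put $\kappa=\delta/v\in(0,1]$, and note that
$$E\kappa\ge C.\tag{4}$$

A race needs a long block only when its direction is close to the direction of the plan. The error set therefore needs a large radius of curvature only near that direction, and can be much smaller than the ball used in Theorem 1. However, such a set must turn with the plan. We first use preview to cut corners, which frees the time needed for these turns.

**Lemma 2.** Let $\Lambda\ge v$. To every plan of $\mathcal I_\nu$ one can assign Lipschitz curves $z(t)\in\mathbb R^m$ and $n(t)\in\mathbb R^m$, $t\in[0,\infty)$, with $\|n\|=1$ and $z(0)=r_0$, such that
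$$\dot z=\|\dot z\|\,n,\qquad \|\dot z\|+\Lambda\|\dot n\|\le v-\delta/2\quad\text{a.e.},\tag{5}$$
and $\|z(t)-r_t\|\le25\Lambda$ at integer times. The curves on $[0,t]$ depend only on the plan up to time $t+66\Lambda/\sqrt{v\delta}$.

*Proof.* Put $v_1=v-\delta/2$ and $\rho=16\Lambda$.

*Step 1: chords.* Let $t_0=0$, and let $t_{i+1}$ be the first integer $t>t_i$ with
$$v_1^2(t-t_i)^2-\|r_t-r_{t_i}\|^2\ge\rho^2.\tag{6}$$
Since $v_1^2-\nu^2\ge v\delta/4$, we have $t_{i+1}-t_i\le2\rho/\sqrt{v\delta}+1\le33\Lambda/\sqrt{v\delta}$. Let $\bar r$ be the piecewise affine interpolant of the plan at the times $t_i$.

Write $t'=t_{i+1}-1$. For an integer $t=(1-\lambda)t_i+\lambda t'$ with $\lambda\in[0,1]$,
$$\begin{aligned}\|r_t-(1-\lambda)r_{t_i}-\lambda r_{t'}\|^2
&=(1-\lambda)\|r_t-r_{t_i}\|^2+\lambda\|r_t-r_{t'}\|^2-\lambda(1-\lambda)\|r_{t'}-r_{t_i}\|^2\\
&\le\lambda(1-\lambda)\big[v_1^2(t'-t_i)^2-\|r_{t'}-r_{t_i}\|^2\big]\le\rho^2/4,\end{aligned}$$
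because (6) fails at $t'$. Also $\|\bar r(t')-r_{t'}\|\le2\nu$. Hence $\|\bar r(t)-r_t\|\le\rho/2+2\nu\le10\Lambda$ at all integer times.

Let chord $i$ have length $l_i$ and unit direction $n_i$, using a fixed direction if $l_i=0$. Consider the corner at $t_i$, with angle $\alpha\in(0,\pi]$ between $n_{i-1}$ and $n_i$. Call it *long* if $\min\{l_{i-1},l_i\}\ge2\rho/\alpha$, and *short* otherwise. Corners of angle zero need no treatment.

*Step 2: inserting turns.* Consider a uniform straight motion of length $l$ and duration $\Delta t$, and call $v_1\Delta t-l$ its *slack*. Suppose the slack is at least $\Lambda(\alpha+\alpha')$, where $\alpha,\alpha'\in[0,\pi]$.

We can then pause at the two ends, turn $n$ through the angles $\alpha$ and $\alpha'$ at rate $v_1/\Lambda$, and move uniformly in between. The result satisfies (5) and has the same duration. The change in position is largest at an end of the moving phase, where it is at most $\pi\Lambda$.

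*Step 3: short corners.* Assign each short corner to its shorter adjacent chord, taking the earlier one in a tie. That chord has $l<2\rho/\alpha$. By (6), its slack is at least
$$\sqrt{l^2+\rho^2}-l\ge\frac{\rho^2}{2l+\rho}\ge\frac{\rho\alpha}{4+\alpha}\ge2\Lambda\alpha .$$
A chord receives at most two corners, so Step 2 inserts all these turns.

*Step 4: long corners.* At a long corner with vertex $q$, put $a=\rho/\alpha$, $q_-=q-an_{i-1}$ and $q_+=q+an_i$. The pieces $[q_-,q]$ and $[q,q_+]$ each occupy at most half a chord. They are traversed uniformly, and pieces from different corners do not overlap.

Move the vertex to $(q_-+q_+)/2$, keeping the passage times of the three points. Positions change by at most $a\sin(\alpha/2)\le8\Lambda$. Let $n'$ be the midpoint of a shortest arc from $n_{i-1}$ to $n_i$. Each piece now has displacement $a\cos(\alpha/2)\,n'$, and slack at least
$$a\big(1-\cos(\alpha/2)\big)\ge a\alpha^2/12\ge\Lambda\alpha/2 .$$
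Step 2 inserts a turn of $\alpha/2$ at $q_-$ and another at $q_+$.

The heading is now continuous and (5) holds. The total deviation is at most $(10+\pi+8+\pi)\Lambda\le25\Lambda$. On $[t_i,t_{i+1}]$ the construction uses the plan only up to time $t_{i+2}$. ∎

Next we build the error set. Define
$$\theta_j=2^j\sqrt\kappa,\qquad J=\{j\ge0:\theta_j\le1\},\qquad \rho_j=500\,E\,4^{-j},\qquad \Gamma=5000\,E\sqrt\kappa .$$
For a unit vector $n$, define lenses and their Minkowski sum by
$$K_j(n)=\{k:\ \|k+\rho_jn\|\le\rho_j,\ \ \|k\|\le5\rho_j\theta_j\},\qquad K(n)=\sum_{j\in J}K_j(n).$$

**Lemma 3.**

(a) $K(n)$ is compact and convex, contains $0$, and lies in the ball of radius $\Gamma$ about $0$. The Hausdorff distance between $K(n)$ and $K(n')$ is at most $\Gamma\|n-n'\|$.

(b) Let $k$ maximize $\langle p,\cdot\rangle$ over $K(n)$, and let $j\in J$ satisfy $\|p-n\|\le4\theta_j$. If $\langle p,\Delta\rangle\le-2C$ and $\|\Delta\|^2\le4C\rho_j$, then $k+\Delta\in K(n)$.

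*Proof.* (a) Each lens is compact, convex and contains $0$, and $\sum_j5\rho_j\theta_j\le\Gamma$. There is a rotation $Q$ with $Qn=n'$ and $\|Q-I\|=\|n-n'\|$. It satisfies $K(n')=QK(n)$, which gives the distance bound.

(b) Write $k=\sum_ik_i$ with $k_i\in K_i(n)$. Each $k_i$ must maximize $\langle p,\cdot\rangle$ over its lens. The unique maximizer over the first ball defining $K_j(n)$ is $\rho_j(p-n)$, and this point lies in the second ball. Hence $k_j=\rho_j(p-n)$, and
$$\|k_j+\Delta+\rho_jn\|^2=\rho_j^2+2\rho_j\langle p,\Delta\rangle+\|\Delta\|^2\le\rho_j^2 .$$
By (4), $\rho_j\theta_j^2\ge500C$. So $\|\Delta\|\le\rho_j\theta_j$ and $\|k_j+\Delta\|\le5\rho_j\theta_j$. Thus $k_j+\Delta\in K_j(n)$. ∎

**Theorem 3.** Let $\Sigma$ have a certificate $(v,\bar v,C)$, and let $0\le\nu<v$. For every $P\ge2\cdot10^6\,E/v$,
$$\epsilon_P(\nu)\le10^6\,E\sqrt{\delta/v}=10^6\,\frac{C\,\bar v\,(\bar v-\nu)}{\sqrt v\,(v-\nu)^{3/2}} .$$

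*Proof.* Apply Lemma 2 with $\Lambda=6\Gamma$, which is at least $v$ by (4). The role of the simulation function is played by
$$\mathcal V_t=\operatorname{dist}\big(e_t,K(n(t))\big),\qquad e_t=z(t)-y_t .$$
Initially $\mathcal V=0$. The interface works in blocks of variable length. We describe one block, shifting time so that it starts at $0$.

*The interface.* If $\mathcal V_0>0$, let $k$ be the point of $K(n(0))$ nearest to $e_0$, and write $e_0=k+\mathcal V_0p$. Then $k$ maximizes $\langle p,\cdot\rangle$ over $K(n(0))$. If $\mathcal V_0=0$, take any $p$. Put
$$w(t)=z(t)-z(0),\qquad S(t)=vt-\langle p,w(t)\rangle .$$
By (5),
$$\delta/2+\Lambda\|\dot n\|\le\dot S\le2v.\tag{7}$$
Let $N$ be the least integer with $S(N)\ge4C$. The interface runs the $N$-step controller of (C1) in direction $p$.

*Length of the block.* By (7) and $v\le C$, we have $S(N)\le6C$ and $C\le Nv/2$. Integrating (7) and using (4) gives
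$$\|n(t)-n(0)\|\le6C/\Lambda=C/\Gamma\le\theta_0\qquad(0\le t\le N).\tag{8}$$
Let $j$ be the least index in $J$ with $\|p-n(0)\|\le4\theta_j$. It exists because the largest $\theta_j$ with $j\in J$ exceeds $1/2$.

We claim that $\dot S\ge v\theta_j^2/2$ throughout the block. For $j=0$ this follows from (7). For $j\ge1$, minimality and (8) give $\|p-n(t)\|\ge2\theta_j-\theta_0\ge\theta_j$. Hence $\langle p,n\rangle\le1-\theta_j^2/2$, and $\dot S=v-\|\dot z\|\langle p,n\rangle\ge v\theta_j^2/2$. Since $v\theta_j^2=4^j\delta$, we obtain
$$N\le\frac{12C}{4^j\delta}.\tag{9}$$

*Motion of the error.* For integers $0\le i\le N$, put $a_i=y_i-y_0$ and $\ell_i=i\bar v+C$. Both $a_i$ and $w(i)$ have norm at most $\ell_i$, and
$$\ell_i\le\tfrac32N\bar v\le\frac{18C\bar v}{4^j\delta}.$$
Apply (C1) to the whole block and (C2) to its last $N-i$ steps. This gives $\langle p,a_i\rangle\ge Nv-(N-i)\bar v-2C$. Therefore
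$$\ell_i-\langle p,a_i\rangle\le N(\bar v-v)+3C,\qquad \ell_i-\langle p,w(i)\rangle=i(\bar v-v)+C+S(i)\le N(\bar v-v)+7C .$$
By (9), both quantities are at most $12C\mu/\delta$. Lemma 1 now yields
$$\|e_i-e_0\|^2=\|w(i)-a_i\|^2\le1728\,CE\,4^{-j}\le4C\rho_j.\tag{10}$$
In particular, (4) gives $\|e_i-e_0\|\le M:=45E\sqrt\kappa$.

*Change of $\mathcal V$.* By (C1), $\langle p,e_N-e_0\rangle\le C-S(N)\le-3C$. So $\Delta=e_N-e_0+Cp$ satisfies $\langle p,\Delta\rangle\le-2C$ and $\|\Delta\|\le\|e_N-e_0\|$.

Suppose that $\mathcal V_0\ge C$. By (10) and Lemma 3(b), $k+\Delta\in K(n(0))$. Since
$$e_N=(k+\Delta)+(\mathcal V_0-C)p,$$
the point $e_N$ is within $\mathcal V_0-C$ of $K(n(0))$. By (8) and Lemma 3(a), replacing $n(0)$ by $n(N)$ adds at most $C$ to this distance. Thus $\mathcal V_N\le\mathcal V_0$. If instead $\mathcal V_0<C$, then $\mathcal V_N\le2C+M$.

It follows that $\mathcal V\le2C+M$ at the start of every block. At all times,
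$$\|y_t-r_t\|\le25\Lambda+\Gamma+2C+2M\le10^6E\sqrt\kappa .$$

*Preview.* To find $N$, the interface needs $z$ at most $12C/\delta\le12E/v$ steps ahead. Lemma 2 adds $66\Lambda/\sqrt{v\delta}=1.98\cdot10^6E/v$ steps. The sum is at most $P$. ∎

### C. Nonlinear Systems under Impulse Disturbances

We now obtain certificates from controllability. Consider a robot with position $y\in\mathbb R^m$ and internal state $s$, which may include attitude, joint variables, velocities and contact modes. Its nominal dynamics are
$$y^+=y+\xi(s,u),\qquad s^+=f(s,u).\tag{11}$$
At an *impact*, the disturbance replaces the pair $(\xi(s,u),f(s,u))$ by any element of a given set $\mathcal J(s,u)$. All displacements have norm at most $L$. The effect on $s$ is unrestricted.

Impacts are at least $\tau$ steps apart. To encode this, the state includes a clock that counts down to zero. An impact is allowed only when the clock is zero, and it resets the clock to $\tau-1$.

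The robot is *isotropic* if, for every rotation $Q$, some relabeling of internal states and inputs maps the model to itself with all displacements multiplied by $Q$.

**Theorem 4.** Assume that the nominal dynamics (11) can steer any internal state to any other in at most $T$ steps, where $1\le T<\tau$.

(a) The robot is uniform. If $H_0$ is its speed profile without impacts, then $H_0-8TL/\tau\le H\le H_0$.

(b) Assume also that it is isotropic, with $v^*>0$. For $0<\delta\le v^*$, put
$$E_\tau=\frac{22\,TL^2}{\delta}\Big(1+\frac{12\,TL}{\tau\delta}\Big).$$
Then
$$\epsilon_1(v^*-\delta)\le110E_\tau,\qquad \epsilon_P(v^*-\delta)\le10^6E_\tau\sqrt{\delta/v^*}\quad\text{for }P\ge2\cdot10^6E_\tau/v^* .$$
Conversely, $\mathcal I_{v^*+\delta}$ simulates the robot, with error at most $220E_\tau$ from equal initial outputs.

*Proof.* (a) Fix $p$ and put $B=2TL$. Race values do not depend on $y$.

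Without impacts, steering to another internal state and racing from there loses at most $B$. Indeed, steering costs at most $TL$ in progress, and the shorter horizon costs at most $TL$ by (1). Horizons below $T$ are covered by $|R_N|\le NL$. By (2), the nominal race values lie within $B$ of $NH_0$.

In $N$ steps there are at most $k=\lceil N/\tau\rceil$ impacts. The progress of an impact step differs from $H_0$ by at most $2L\le B$. Splitting a trajectory at its impacts gives
$$\langle p,y_N-y_0\rangle\le NH_0+(2k+1)B.\tag{12}$$

For a lower bound, follow a nominal trajectory that is within $B$ of optimal for the remaining horizon, and replan after each impact. Such a trajectory falls short of rate $H_0$ by at most $2B$, and each of its tails exceeds that rate by at most $B$. So its first $i$ steps make progress at least $iH_0-3B$. This gives
$$R_N(x,p)\ge NH_0-(4k+3)B.\tag{13}$$

Let $\bar R_M$ be the supremum of $R_M$ over states whose clock is zero. Any internal state can be reached within $2T$ steps despite impacts, because an interrupted attempt is followed by $\tau-1\ge T$ undisturbed steps. A positive clock only removes options from the disturbance. The steering argument above therefore gives
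$$R_M(x,p)\ge\bar R_M-2B\qquad\text{for all }x,M.\tag{14}$$

Now let $x$ have clock $c$, and put $c'=\min\{c,N\}<\tau$. The first $c'$ steps from $x$ are nominal, so
$$R_N(x,p)\le c'H_0+B+\bar R_{N-c'} .$$
For any state $x'$, inequalities (1), (13) and (14) give
$$R_N(x',p)\ge c'H_0-7B+\bar R_{N-c'}-2B .$$
So the robot is uniform with constant $10B$. The lower bound on $H$ follows from (13). The upper bound holds because the disturbance may choose never to act.

(b) Isotropy makes $H_0$ and $H$ constant, so $H\equiv v^*$. By (2), (12) and part (a),
$$v=v^*,\qquad \bar v=\min\{L,\ v^*+6B/\tau\},\qquad C=11B$$
is a certificate. It has $E\le E_\tau$, so Theorems 2 and 3 give the two bounds.

For the converse, apply Theorem 1 with $\Sigma_1=\mathcal I_{v^*+\delta}$ and the robot as $\Sigma_2$. Use the speeds $v^*+\delta$ and $\bar v+\delta\le2L$ in place of $v$ and $\bar v$, and take $h\equiv v^*+\delta$. The hypothesis on $\Sigma_2$ follows from (2), and the resulting value of (3) is at most $2E_\tau$. ∎

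**Remark 1.** The converse limits what is lost by planning with a single integrator. Suppose that some controller robustly keeps the robot's output sequence in a given set of sequences. Then some plan of speed $v^*+\delta$ stays within $220E_\tau$ of a member of that set.

**Remark 2.** Without impacts, $(v^*,v^*,2B)$ is a certificate and the term containing $\tau$ disappears. With impacts, the bracket in $E_\tau$ has the order of $\max\{1,1/(\lambda\tau)\}$ with $\lambda=\delta/(TL)$. This is the form of the dwell-time factor in [1, Theorem 6], with the speed margin supplying the decay rate.

## IV. Example

We show that the bounds are attained by a planar walker that must stop in order to turn. Fix an integer $\tau\ge2$ and $b\ge0$ with $b^2\tau\le1$. The internal state is a unit heading $n\in\mathbb R^2$ and a sideways slip velocity $\sigma\in[-b,b]$. There are two kinds of input:

- *Walk:* move by $n+\sigma n^\perp$ and keep $(n,\sigma)$.
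- *Stop:* stay in place for one step and choose any new $(n,\sigma)$.

An impact at a walking step first changes $\sigma$ to any value in $[-b,b]$, so it is an impulse on the sideways velocity. An impact does not affect a stop. Impacts have dwell time $\tau$.

The walker is isotropic and satisfies the hypotheses of Theorem 4 with $T=1$. Stopping once to face $p$ and then walking shows that $(1,\bar v,2)$ is a certificate, where $\bar v=\sqrt{1+b^2}$. Throughout this section, $\nu=1-\delta$ and $\mu=\bar v-\nu$.

A *run* is a maximal sequence of consecutive walking steps. We will use the following inequality. If $e=\|e\|\hat e$ with $\|\hat e\|=1$, then
$$\|e+u-a\|\ge\|e\|+\langle\hat e,u\rangle-\langle\hat e,a\rangle.\tag{15}$$

### A. No Disturbances

**Proposition 1.** If $\mu\le1/100$, then $\epsilon_1(\nu)\ge1/(48\mu)$ and $\epsilon_\infty(\nu)\ge1/(16\sqrt\mu)$, even when no impacts occur.

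*Proof.* Without impacts, the walking velocity $a=n+\sigma n^\perp$ is constant during a run. The planner may use any step with orthogonal components $\nu-\mu$ and $\sqrt\mu$, because $1+\mu\le2\nu$.

*Without preview.* Suppose an interface keeps $e=r-y$ within $\epsilon\le1/(48\mu)$. Let $\theta\in[0,\pi]$ be the angle between $\hat e$ and $a$, taking $\hat e=-a/\|a\|$ if $e=0$. The planner moves by $(\nu-\mu)\hat e$. If $\theta<\pi/2$, it adds a perpendicular step of length $\sqrt\mu$ on the side that increases $\theta$.

This perpendicular step increases $\theta$ by at least $\sqrt\mu/(2\epsilon+2)$. Subtracting $a$ from the error never decreases $\theta$. Each run therefore has at most $6\epsilon+7$ steps with $\theta<3\sqrt\mu$.

By (15), each such step lowers $\|e\|$ by at most $2\mu$. Every other walking step raises it by at least $\bar v(1-\cos3\sqrt\mu)-2\mu\ge\mu$. A run thus loses at most $2\mu(6\epsilon+7)<1/2$, while a stop gains at least $\nu-\mu\ge0.98$. Whether there are finitely or infinitely many stops, $\|e\|$ is unbounded. This is a contradiction.

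*With preview.* Suppose precision $\epsilon$ is achievable, and put $M=\lceil(2\epsilon+1)/\sqrt\mu\rceil$. Let the first coordinate of the plan advance at speed $\nu-\mu$. Let the second alternate between $M$ steps at velocity $\sqrt\mu$ and $M$ steps at velocity $-\sqrt\mu$.

The zigzag has height greater than $2\epsilon$, so no uniform motion follows it for a full period. The walker must therefore stop at least once per period. To keep up in the first coordinate, it needs
$$(2M-1)\bar v\ge2M(\bar v-2\mu).$$
Hence $M\ge1/(4\mu)$, which gives $2\epsilon\ge1/(4\sqrt\mu)-\sqrt\mu-1\ge1/(8\sqrt\mu)$. ∎

### B. Impulse Disturbances

**Proposition 2.** If $b^2\ge16\delta$, then $\epsilon_1(\nu)\ge b^2/(64\delta^2)$ and $\epsilon_\infty(\nu)\ge b^2/(128\delta^{3/2})$. The second bound already holds for a straight plan of constant velocity.

*Proof.* Put $\rho=b^2/(64\delta^2)$. Consider a moving target $q_t$ with steps $u_t$. Let $e=q-y$, taking $\hat e=n$ if $e=0$. We claim that the disturbance can prevent the conditions
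$$\|e_t\|\le\rho,\qquad\|u_t\|\le1,\qquad\langle\hat e_t,u_t\rangle\ge1-2\delta\tag{16}$$
from holding for all $t$.

The disturbance acts once in each run, at the first step that the clock allows. With $\zeta=\langle e,n^\perp\rangle$, it sets $\sigma=-b$ if $\zeta\ge0$ and $\sigma=b$ otherwise. Suppose that (16) always holds. Then $\|u-\hat e\|\le2\sqrt\delta\le b/2$ at every step.

At most $\tau-1$ steps of a run precede its impact. By (15), each lowers $\|e\|$ by at most $2\delta+b^2/2$.

By symmetry, assume $\zeta\ge0$ at the impact. From then on, during the run,
$$\zeta^+=\zeta+\langle u,n^\perp\rangle+b\ge\zeta+\langle\hat e,n^\perp\rangle+b/2\ge\zeta+b/2 .$$
After $i$ such steps, $\langle\hat e,n^\perp\rangle\ge ib/(2\rho)$. By (15), the next step changes $\|e\|$ by at least
$$-2\delta+\frac{ib^2}{2\rho}=-2\delta+32\,i\,\delta^2.\tag{17}$$
The negative terms in (17) have total size at most $1/8+2\delta$. A whole run therefore loses at most
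$$\tfrac18+2\delta\tau+\tfrac12b^2\tau\le\tfrac34 .$$
Each stop gains at least $1-2\delta\ge15/16$, and an infinite run has unbounded gain by (17). This contradicts $\|e\|\le\rho$ and proves the claim.

Without preview, take $q=r$ and let the planner choose $u=\nu\hat e$. The claim gives $\epsilon_1(\nu)\ge\rho$.

With preview, fix $p$ and take $r_t=r_0+t\nu p$ and $q_t=r_t+\frac\rho2p$. Suppose that $\|r_t-y_t\|\le\frac\rho2\sqrt\delta$ for all $t$. Then $\|e\|\le\rho$ and $\langle\hat e,p\rangle\ge\sqrt{1-\delta}\ge1-\delta$, so (16) always holds. The claim gives $\epsilon_\infty(\nu)\ge\frac\rho2\sqrt\delta$. ∎

Together, the two propositions match the upper bounds.

**Theorem 5.** The walker has top speed $v^*=1$. Let $0<\delta\le10^{-3}$, $\nu=1-\delta$ and $Z=(b^2+\delta)/\delta^2$. Then
$$\begin{aligned}
5\cdot10^{-5}\,Z&\le\epsilon_P(\nu)\le330\,Z&&\text{if }P=1\text{ or }P\le5\cdot10^{-5}Z,\\
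10^{-4}\,Z\sqrt\delta&\le\epsilon_P(\nu)\le3\cdot10^6\,Z\sqrt\delta&&\text{if }6\cdot10^6Z\le P\le\infty .
\end{aligned}$$

*Proof.* The certificate $(1,\bar v,2)$ has $E\le3Z$, so Theorems 2 and 3 give the upper bounds.

If $b^2\ge16\delta$, apply Proposition 2 with $Z\le17b^2/(16\delta^2)$. Otherwise $\mu\le9\delta\le1/100$ and $Z\le17/\delta$, so Proposition 1 applies. In both cases,
$$\epsilon_1(\nu)\ge10^{-4}Z,\qquad \epsilon_P(\nu)\ge\epsilon_\infty(\nu)\ge10^{-4}Z\sqrt\delta .$$
An interface without preview can imitate preview $P$ by following the plan delayed by $P-1$ steps. Hence $\epsilon_P(\nu)\ge\epsilon_1(\nu)-(P-1)\nu$, which gives the remaining lower bound.

The certificate shows that $v^*\ge1$. If $v^*>1$, Theorem 2 would give $\epsilon_1(1-\delta)\le\epsilon_1(1)<\infty$ for all $\delta$. This contradicts the lower bound as $\delta\to0$. ∎

The choices $b=0$ and $b^2=1/\tau$ give the two rows of the table in Section I. At the threshold $\nu=v^*$ itself, either outcome is possible. The walker has no finite precision there, while a single integrator follows itself exactly.

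## V. Conclusion

For systems with bounded output increments, scalar races determine the speed up to which a single integrator can be robustly approximately simulated. The guaranteed speed, the best-case speed and one overhead constant then bound the error. Impacts can raise the exponent of the error in $1/\delta$ by one. Preview lowers it by one half, once the preview length reaches a threshold whose order we have determined.

The laws are sharp in the worst case, and a robot that turns without losing speed may do better. The absolute constants have not been optimized, and those of Theorem 3 are too large for direct use in design. Our interfaces use the full state and may be discontinuous, so we do not obtain the smooth simulation functions of [1] and [5]. Whether continuous interfaces obey the same laws remains open.

## References

[1] V. Kurtz, P. M. Wensing, and H. Lin, "Robust approximate simulation for hierarchical control of linear systems under disturbances," arXiv:2003.04136, 2020.

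[2] A. Girard and G. J. Pappas, "Hierarchical control system design using approximate simulation," *Automatica*, vol. 45, no. 2, pp. 566–571, 2009.

[3] V. Kurtz, R. R. da Silva, P. M. Wensing, and H. Lin, "Formal connections between template and anchor models via approximate simulation," in *IEEE-RAS Conference on Humanoid Robots*, 2019.

[4] G. Pola and P. Tabuada, "Symbolic models for nonlinear control systems: Alternating approximate bisimulations," *SIAM Journal on Control and Optimization*, vol. 48, no. 2, 2009.

[5] Z. Niu, A. Girard, and G. Scarciotti, "Approximate simulation-based hierarchical control of nonlinear systems," arXiv:2604.20509, 2026.

[6] Z. Huang, S. Li, M. Arcak, M. Zamani, and B. Zhong, "Hierarchical control for continuous-time systems via general approximate alternating simulation relations," arXiv:2604.28108, 2026.

[7] M. Chen, S. L. Herbert, H. Hu, Y. Pu, J. F. Fisac, S. Bansal, S. Han, and C. J. Tomlin, "FaSTrack: A modular framework for real-time motion planning and guaranteed safe tracking," arXiv:2102.07039, 2021.

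[8] "Captivity-escape games as a means for safety in online motion generation," arXiv:2506.01399, 2025.

[9] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific Journal of Mathematics*, vol. 6, pp. 1–8, 1956.

[10] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[11] O. Alvarez and M. Bardi, "Ergodicity, stabilization, and singular perturbations for Bellman–Isaacs equations," *Memoirs of the American Mathematical Society*, vol. 204, 2010.

[12] D. Burago, "Periodic metrics," *Advances in Soviet Mathematics*, vol. 9, 1992.

[13] I. Capuzzo-Dolcetta and H. Ishii, "On the rate of convergence in homogenization of Hamilton–Jacobi equations," *Indiana University Mathematics Journal*, vol. 50, 2001.

[14] W. Cooperman, "Slow periodic homogenization for Hamilton–Jacobi equations," arXiv:2302.01879, 2023.

[15] P. W. Jones, "Rectifiable sets and the traveling salesman problem," *Inventiones Mathematicae*, vol. 102, pp. 1–15, 1990.
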